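# Hidden variables in random Bayesian networks: thresholds for d-separation and causal identification

Claude

*Autonomous unpublished manuscript*

## Abstract

When every variable of a Bayesian network is observed, non-adjacent variables can be d-separated and all causal effects can be identified. We determine how much of this survives in the random network of Chen and Pearl, with $n$ nodes and a fixed bound $k\ge2$ on the indegree, when each node is hidden independently with a fixed probability $h$. There are two thresholds, $h_c=\frac12\big(1-\sqrt{1-k^{-2}}\big)$ and $1/k$. The number of observed pairs with no observed d-separator is linear in expectation up to $h_c$, jumps to $n^{2-2/k+2h+o(1)}$ between the thresholds, and is quadratic beyond $1/k$. Given the diagram, the do-calculus identifies the effect for almost all cause–effect pairs if and only if $h\le h_c$, and for almost all observed edges if and only if $h\le1/k$. Both identification thresholds disappear if all variables have the same finite number of states and the tables are positive and of full rank. Then proxy variables identify almost all effects, for every $h<1$.

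## 1 INTRODUCTION

A causal Bayesian network (BN) is tested through its d-separations and is used to predict the effects of interventions. In a large system, such as a gene network, some variables go unmeasured, and both tasks can become impossible. Complete criteria decide whether this happens in a given diagram (Verma and Pearl, 1990; Shpitser and Pearl, 2006; Huang and Valtorta, 2006). They do not say whether failure is the exception or the rule, or how much of a system must be measured to avoid it. Chen and Pearl (2014) introduced a random BN for average-case questions of this kind, and studied its d-separators when all nodes are observed.

In this paper, we hide each node of that network independently with probability $h$ and find two phase transitions. Up to $h_c\approx1/(4k^2)$, the maximal ancestral graph (MAG) of the observed nodes has a linear expected number of edges, and on average only $O(\ln^2n)$ variables have any unidentifiable effect. Above $h_c$, the exponent of the number of MAG edges jumps, and a positive fraction of cause–effect pairs is unidentifiable. For $k=3$ this happens when about $2.9\%$ of the nodes are hidden, and the exponent jumps from $1$ to about $1.39$. Above $1/k$, the MAG is dense and the failure reaches adjacent pairs, in proportions that we compute exactly. As $h$ approaches $1$, the do-calculus identifies almost nothing. Yet if all variables have $q$ states and the tables are positive and of full rank, almost all effects are identified for every $h<1$. The identification results assume that the diagram, including its hidden nodes, is known.

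Guarantees for causal discovery with hidden variables commonly assume a sparse MAG (Colombo et al., 2012; Claassen et al., 2013). Separation in random DAGs has been studied without hidden nodes (Sondhi and Shojaie, 2019; Feigenbaum et al., 2023). The closest mathematical work is that of Bollobás and Riordan (2005) on edge percolation in the same kind of graph, whose path-counting and branching methods we adapt to locate $h_c$. Callaway et al. (2001) observed that the mean component size of a growing graph can stay bounded at the threshold. Janson (2024) showed that a late node has on the order of $n^{1-1/k}$ ancestors, and Burghart (2026) studied the associated urns. Our exponent comes from the interaction of percolation with these ancestral sets. The proxy formula is due to Miao et al. (2018), following Kuroki and Pearl (2014). Our contribution there is that its graphical conditions almost always hold.

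## 2 THE MODEL

Chen and Pearl (2014) choose a node ordering and then a uniformly random DAG that respects the ordering and the indegree bound. We name the nodes by their positions, and write $[t]=\{1,\dots,t\}$.

**Definition 1.** *(Partially Observed Random BN)*
*Fix $k\ge2$ and $0<h<1$. Each node $i\in[n]$ chooses its parent set uniformly among the subsets of $[i-1]$ of size at most $k$. Each node is* hidden *with probability $h$ and* observed *otherwise. All choices are independent.*

Two observed nodes are *inseparable* if no set of other observed nodes d-separates them. These pairs are the edges of the MAG (Richardson and Spirtes, 2002).

For example, take $X\leftarrow U\to Z\leftarrow U'\to Y$ with $U,U'$ hidden. The empty set separates $X$ and $Y$. After adding $Z\to Y$ they are inseparable: omitting $Z$ leaves $X\leftarrow U\to Z\to Y$ open, and including it opens the collider.

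An effect $P(y\mid do(x))$ is *identifiable* if the diagram and the positive observed distribution determine it, with no restriction on the hidden state spaces. The do-calculus identifies exactly these effects (Shpitser and Pearl, 2006; Huang and Valtorta, 2006).

A *cause–effect pair* consists of observed nodes $x\ne y$ with $x$ an ancestor of $y$. An *observed edge* is an edge with both ends observed. The *fraction* of pairs or edges with a property is their expected number divided by the expected total. "With high probability" (whp) means with probability tending to $1$ as $n\to\infty$.

Let
$$h_c=\frac{1-\sqrt{1-k^{-2}}}{2},$$
and let $\sigma$ be the largest solution in $[0,1]$ of $\sigma=1-(1-h\sigma)^k$. This is the survival probability of a branching process with Binomial$(k,h)$ offspring, so $\sigma>0$ exactly when $h>1/k$. Put $\sigma'=1-(1-h\sigma)^{k-1}$.

**Theorem 1.** *(d-Separation)*
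*Let $N$ be the number of inseparable pairs.*

*(a) If $h\le h_c$, then $E[N]=\Theta(n)$.*

*(b) If $h_c<h\le1/k$, then whp $N=n^{2-2/k+2h+o(1)}$, and some $n^{1-1/k+h-o(1)}$ observed nodes are pairwise inseparable.*

*(c) If $h>1/k$, then $N$ divided by the number of observed pairs converges to $\sigma^2$ in probability.*

**Theorem 2.** *(Identifiability)*

*(a) If $h\le h_c$, the expected number of observed nodes with any unidentifiable effect is $O(\ln^2n)$. The unidentifiable fraction of cause–effect pairs tends to $0$.*

*(b) If $h>h_c$, that fraction has a positive lower limit.*

*(c) If $h>1/k$, the identifiable fraction of cause–effect pairs is at most $2k(1-h\sigma)^{k-1}+o(1)$. The main term tends to $0$ as $h\to1$.*

*(d) For every $h$, the unidentifiable fraction of observed edges tends to $\sigma\sigma'$. The fraction identified by back-door adjustment tends to $1-\sigma\sigma'$.*

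Call the tables *regular* if every variable has $q$ states, all entries are positive, and for every edge $u\to v$ and every value of the other parents of $v$, the $q\times q$ matrix of $v$ given $u$ is invertible. Lebesgue-almost all tables on $q$ states are regular.

**Theorem 3.** *(Identification by Proxies)*
*For every $h<1$, the diagram determines a formula for $P(y\mid do(x))$ in terms of the observed distribution, valid for all regular tables,*

*(a) for all observed $y$ and all but an expected $o(n)$ observed $x$;*

*(b) for a fraction $1-o(1)$ of the observed edges, and a fraction $1-o(1)$ of the cause–effect pairs.*

## 3 MATHEMATICAL TOOLS

We begin with known graphical criteria. A node counts as its own ancestor. A *hidden path* is a directed path with at least one edge whose nodes, except possibly the last, are hidden.

The *latent projection* is a graph on the observed nodes. It has $x\to y$ when a directed path with hidden interior leads from $x$ to $y$. It has $x\leftrightarrow y$ when some node has hidden paths to both.

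**(G1)** Observed nodes $x,y$ are inseparable if and only if an *inducing path* joins them. This is a path on which every interior non-collider is hidden and every collider is an ancestor of $x$ or $y$. If there is none, the other observed ancestors of $\{x,y\}$ separate them (Verma and Pearl, 1990; Richardson and Spirtes, 2002).

**(G2)** If no bidirected path joins $x$ to one of its children in the latent projection, all effects of $x$ are identifiable (Tian and Pearl, 2002).

**(G3)** Suppose such a bidirected path exists, and each of its nodes other than $x$ has a directed path to $y$ avoiding $x$. Then $P(y\mid do(x))$ is not identifiable. This is a case of the hedge criterion (Shpitser and Pearl, 2006), with the path minus $x$ as root set.

**(G4)** If a set $S$ contains no descendant of $x$ and blocks every path between $x$ and $y$ that enters $x$, then $P(y\mid do(x))=\sum_sP(y\mid x,s)P(s)$. This is the back-door criterion (Pearl, 1995).

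Next we bound the probabilities of paths. The letters $c,C$ denote positive constants that may depend on fixed parameters. Throughout,
$$m=n^{1-1/k}.$$
Node $i$ has fewer than $k$ parents with probability $O(1/i)$. Conditioning on the size of its parent set gives
$$P(J\subseteq\mathrm{pa}(i))\le\Big(\frac k{i-1}\Big)^{|J|},\qquad P(J\subseteq\mathrm{pa}(i))\le\frac{k(k-1)}{(i-1)(i-2)}\ \text{ if }|J|=2.\tag{1}$$

Give a directed path the weight $\rho^\ell\prod k/(j-1)$, where $\ell$ is its number of interior nodes and $j$ runs over the heads of its edges. For $\rho=1$ this bounds the probability that the path is present. For $\rho=h$ it bounds the probability that it is present with hidden interior. The paths from $u$ to $y$ have total weight
$$\frac k{y-1}\prod_{u<j<y}\Big(1+\frac{k\rho}{j-1}\Big)\le\frac Cy\Big(\frac yu\Big)^{k\rho}.\tag{2}$$
Multiplying each weight by the number of nodes on the path costs a further factor $C\ln n$. For $\rho=1$, the right side of (2) is at most $C(m/u)^k$.

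We sometimes reveal the graph gradually. We first reveal the sizes of the parent sets, and then repeatedly *expose* either the parents or the children of a node. Given the history, the unknown parents of different nodes are independent. They are uniform among the earlier nodes that are not known parents and whose children have not been exposed.

## 4 BASIC PROPERTIES

In this section, we study how descendant sets grow and how confounding spreads.

### 4.1 Descendants

Call either all nodes *open*, and put $\rho=1$, or only the hidden nodes, and put $\rho=h$. Start with a set of $z$ nodes in $[t]$. Scan the later nodes in order, and add each open node that has a parent in the set. Let $Z_s$ be the size of the set after node $s$. This process is independent of the graph on $[t]$.

**Lemma 1.** *(Growth)*

*(a) If $z=1$, then $E[Z_s^2]\le C(s/t)^{2k\rho}$.*

*(b) If $z\ge2$ and $k\rho<1$, then $E[1/Z_s]\le Cz^{-1}(t/s)^{k\rho}$.*

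*(c) If $z=1$ and $\rho=1$, then $E[1-Z_s/s]\le C\big(t/s^{1-1/k}\big)^{1/2}$.*

*(d) If $z\ge1$, $\rho=h>1/k$ and $t$ is fixed, then $Z_s/s\to h\sigma$ in probability.*

The proof is in the Appendix. We record two consequences.

First, the expected number of cause–effect pairs is $\Theta(nm)$. The upper bound follows by summing $\min(1,C(m/u)^k)$ over $u$. For the lower bound, (c) shows that for small $\delta$, each $u\le\delta m$ is an ancestor of each $y>n/2$ with probability at least $1/2$.

Second, let $h>1/k$, and call a node *linked* if a hidden path leads to it from the first hidden node. By (d), the conditional probability that node $s$ is linked tends to $1-(1-h\sigma)^k=\sigma$ in probability. Its own label is independent of this event. By the martingale law of large numbers, the proportions of hidden linked nodes and observed linked nodes tend to $h\sigma$ and $(1-h)\sigma$. Any two observed linked nodes are joined by a bidirected edge.

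### 4.2 The Confounding Graph

Let $H$ be the graph on $[n]$ formed by the edges with a hidden tail. Paths and components of $H$ ignore directions. Every interior non-collider of a path in $H$ is hidden, and the ends of a bidirected edge lie in one component of $H$.

A path consists of steps $\uparrow$ to a parent and $\downarrow$ to a child. Consider the matrix
$$T=\begin{pmatrix}kh&k\\(k-1)h&kh\end{pmatrix},$$
with rows indexed by the previous step and columns by the next, in the order $\uparrow,\downarrow$. Its entries count the available parent choices and the requirement that tails be hidden. Its largest eigenvalue is
$$\mu=kh+\sqrt{k(k-1)h},$$
and $2\mu\le1$ exactly when $h\le h_c$.

Give each step the corresponding entry of $T$, treating the first step as following an $\uparrow$. Divide by $j-1$, where $j$ is the head of the edge, except that an $\uparrow$ after a $\downarrow$ is divided by $j-2$. Let $\omega$ be the product over the steps. By (1), $\omega$ bounds the probability that the path lies in $H$.

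**Lemma 2.** *(Small Components)*
*If $h\le h_c$, the paths in $[t]$ starting at $i$ have total weight $\omega$ at most $C\sqrt{t/i}$.*

*Proof.* Let $a_1=1$ and $a_j=a_{j-1}(2j-2)/(2j-1)$, so that $a_j=\Theta(j^{-1/2})$. By induction,
$$\sum_{r<j}a_r=(2j-1)a_j-1,\qquad\sum_{j<r\le t}\frac{a_r}{r-1}=2a_j-2a_t.$$
The average of $a_1,\dots,a_{j-1}$ is therefore at most $2a_j$. So is the average of any $j-2$ of them. For $j\ge4$ this holds because their sum is at most $(2j-2)a_j-1$ and $a_j\le1/2$. For $j=3$ it holds because $2a_3>1$.

Let $v$ be a positive vector with $Tv=\mu v$. Give a path that ends at $j$ with step $d$ the potential $\omega v_da_j$. By the preceding estimates, its one-step extensions have total potential at most
$$\omega(2\mu v_da_j-ca_t)\le\omega v_da_j-c\,\omega a_t.$$
Summing over all paths and telescoping in the length gives $ca_t\sum\omega\le v_\uparrow a_i$. ∎

**Lemma 3.** *(Large Trees)*
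*If $h>h_c$, there is $0<\varepsilon<1/2$ with the following property. For any fixed $F\subseteq[t]$ with $|F|\le\varepsilon t$, the graph $H$ restricted to $[t]\setminus F$ contains a rooted tree of depth at most $\ln^2t$ with at least $\varepsilon t$ hidden nodes, with probability tending to $1$ as $t\to\infty$, uniformly in $F$.*

This proof is also in the Appendix.

## 5 d-SEPARATOR ANALYSIS

In this section, we prove Theorem 1, taking the three phases in turn.

### 5.1 The Sparse Phase

Let $h\le h_c$. On an inducing path, every edge whose tail is an interior node belongs to $H$. Hence both endpoints lie in $K\cup\mathrm{pa}(K)$ for a single component $K$ of $H$. By Lemma 2, the component of $i$ has expected size at most $C\sqrt{n/i}$. Consequently
$$E[N]\le(k+1)^2\,E\sum_K|K|^2\le C\sum_{i\le n}\sqrt{n/i}=O(n).$$
The observed edges give $E[N]\ge cn$. This proves (a).

### 5.2 The Intermediate Phase

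Assume for now that $h_c<h<1/k$.

#### 5.2.1 Upper Bound

Let $Q$ be a union of directed paths. Say that $v$ *re-enters* $Q$ if a directed path with at least one edge, sharing no edge with $Q$, leads from $v$ to a node of $Q$.

Take an inducing path between $x<y$. If it leaves an endpoint by an outgoing edge, follow it to the first collider or to the other endpoint. This shows that the first endpoint is an ancestor of the other. So the path enters $y$, and it also enters $x$ unless $x$ is an ancestor of $y$.

Walk from an endpoint against the arrows for as long as possible. If the walk stops at an interior node, that node is a hidden fork. Its other outgoing edge starts a directed path to $x$ or $y$. There are thus four cases.

1. The inducing path is directed from $x$ to $y$.
2. It consists of two hidden paths from a common fork.
3. Node $x$ is an ancestor of $y$, the walk from $y$ traces a hidden path $P$ from a fork $u$, and both $u$ and $x$ re-enter $P$.
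4. The two walks trace disjoint hidden paths $P,P'$ from forks $u,u'$, and both forks re-enter $P\cup P'$.

By (2), the expected number of pairs in the first two cases is at most
$$C\sum_u(n/u)^{2kh}\le C(n+n^{2kh})\ln n.$$

For the other cases, let $w(P)$ be the weight from Section 3 with $\rho=h$. Let $|P|$ be the number of nodes of $P$, and let $g(v)=\min(1,m/v)$. By (1), (2) and $k\ge2$, the probability that $P,P'$ are hidden paths and that a given node $v$ re-enters them is at most
$$Cw(P)w(P')\,|P|\,|P'|\,g(v)^2.$$
When two given nodes $v,v'$ must both re-enter, we take the smaller of their two bounds. This replaces $g(v)^2$ by at most $g(v)g(v')$. The same reasoning applies to a single path.

Summing over all directed paths $P$, with first node $u(P)$, gives
$$\Sigma:=\sum_Pw(P)\,|P|\,g(u(P))\le C\ln n\sum_ug(u)\Big(\frac nu\Big)^{kh}\le Cn^{1-1/k+h}\ln n.$$
The last step splits the sum at $m$ and uses $0<kh<1$. Case 3 contributes at most $C\Sigma\sum_xg(x)\le C\Sigma\,m\ln n$. Case 4 contributes at most $C\Sigma^2$. Both $1$ and $2kh$ are at most $2-2/k+2h$, so
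$$E[N]\le Cn^{2-2/k+2h}\ln^2n.$$
Markov's inequality gives the upper bound in (b).

#### 5.2.2 Lower Bound

Fix a small $\eta>0$. Put $t=\lfloor mn^{-\eta}\rfloor$, $s=\lfloor n/2\rfloor$, and
$$M=t(n/t)^{kh}\ge n^{1-1/k+h-\eta}.$$
Condition on the graph and labels on $[t]$. Whp they contain the tree of Lemma 3. Let $U$ be its set of hidden nodes.

For $v\in[t]$, let $b_v$ be the proportion of $[s]$ missed by the growth process started from $v$ with $\rho=1$. Lemma 1(c) gives $E[b_v]\le Cn^{-\eta/2}$. Call $u\in U$ *good* if the sum of $b_v$ over the tree path from $u$ to the root is at most $1/2$. In that case at least half of $[s]$ descends from every node of this path. The depth bound and Markov's inequality show that, for large $n$, $u$ fails to be good with probability at most $n^{-\eta/3}$.

Now run the growth process with $\rho=h$ from $U$ up to time $s$. By Lemma 1(b), whp it reaches at least $M/\ln n$ nodes. The reached set is the union of the sets grown from the individual $u\in U$. By Lemma 1(a) and the Cauchy–Schwarz inequality, the sets grown from nodes that are not good have expected total size at most $CMn^{-\eta/6}$. Hence whp at least $M/(2\ln n)$ hidden nodes $z$ are reached from a good node. Fix such a good node $u(z)$ for each.

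Call $y>s$ *anchored* if it is observed, has one such $z$ as a parent, and has a second parent that descends from every node on the root path of $u(z)$. Given the first $s$ nodes, these events are independent for different $y$, each with probability at least $cM/(n\ln n)$. So whp at least $cM/\ln n$ nodes are anchored.

An anchored node is joined to the root by a path in $H$ consisting of its own ancestors. Thus any two anchored nodes $x,y$ are joined by a path in $H$ among the ancestors of $\{x,y\}$. This is an inducing path. Since $\eta$ is arbitrary, (b) follows for $h<1/k$.

For $h=1/k$, take the pairwise inseparable set at a slightly smaller $h'$, and then hide further nodes independently. Whp a constant proportion of the set stays observed, and inducing paths remain inducing. Letting $h'\to1/k$, and using $N\le n^2$, completes (b).

### 5.3 The Dense Phase

The following estimate also covers the observed edges in Theorem 2.

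**Lemma 4.** *(Late Pairs)*
*Fix $\delta>0$, and condition on nodes $\delta n\le x<y\le n$ being observed. They are inseparable with probability at most $\sigma^2+o(1)$. Given also the edge $x\to y$, the probability that no observed set satisfies the back-door criterion is at most $\sigma\sigma'+o(1)$. Both bounds are uniform in $x,y$.*

*Proof.* In the second case, delete the edge $x\to y$. The first bound in (1) still holds for the other edges. In both cases, (2) shows that $x$ is now an ancestor of $y$ with probability $O(1/n)$. Exclude this event. If there is no inducing path, (G1) gives an observed separator containing no descendant of $x$. In the second case this separator satisfies the back-door criterion.

It remains to bound the probability of an inducing path. Such a path contains a hidden path $P$ from a fork $u$ to $x$, and $u$ re-enters $P\cup\{y\}$. Fix $\delta'>0$. For $u>\delta'n$ we have $(m/u)^k=O(1/n)$, so by (2) all these forks together contribute probability $O(\ln n/n)$. The same holds at $y$. Up to probability $o(1)$, both nodes must therefore receive hidden paths from $[\delta'n]$.

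Expose the parents of $x$ and $y$, and continue through hidden parents. Over any bounded number of steps, the two explorations converge to independent branching processes with Binomial$(k,h)$ offspring. In the second case, the first generation at $y$ is Binomial$(k-1,h)$. Both survive with probability $\sigma^2$ in the first case and $\sigma\sigma'$ in the second.

Each parent is uniform below its child. So the probability that an exploration dies out and still reaches $[\delta'n]$ tends to $0$ as $n\to\infty$ and then $\delta'\to0$. ∎

For $h>1/k$, the observed linked nodes are pairwise inseparable. So whp the proportion in (c) is at least $\sigma^2-o(1)$. Lemma 4 gives $E[N]\le(\sigma^2+o(1))(1-h)^2\binom n2$. Together these bounds imply convergence in probability, which completes Theorem 1.

## 6 IDENTIFIABILITY ANALYSIS

Now we prove Theorem 2.

### 6.1 Below the First Threshold

Let $h\le h_c$, and suppose that $x$ has an unidentifiable effect. By (G2), it has a child $z$ in the original DAG that lies in its component of $H$. The edge $x\to z$ is not in $H$, since $x$ is observed.

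Split a path of $H$ from $x$ to $z$ at its largest node $r$. By Lemma 2, the paths from $i<r$ to $r$ within $[r]$ have total weight at most
$$C\sqrt{r/i}\cdot\frac k{r-1}\le\frac{C}{\sqrt{ir}}.$$
By (1), we may multiply the bounds for the two halves and for the edge $x\to z$. The expected number of such nodes $x$ is therefore at most
$$\sum_{x<z\le n}\frac Cz\Big(\frac1{\sqrt{xz}}+\sum_{z<r\le n}\frac1{r\sqrt{xz}}\Big)=O(\ln^2n).$$
These nodes are the cause in an expected $O(n\ln^2n)=o(nm)$ pairs. This proves (a).

### 6.2 Above the First Threshold

Let $h>h_c$, and take $\varepsilon$ from Lemma 3. Fix an observed $y>n/2$ and put $t=\lfloor\delta m\rfloor$. Let $F$ be the set of nodes in $[3t]$ with no directed path to $y$ whose other nodes all exceed $3t$.

By Lemma 1(c), each node of $[3t]$ belongs to $F$ with probability at most $C\sqrt\delta+o(1)$. For a small constant $\delta$, we thus have $|F|\le\varepsilon t$ with probability at least $1/2$. Condition on such a set $F$. It is independent of the graph and labels on $[3t]$.

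Lemma 3 gives, whp, a tree in $H$ on $[t]\setminus F$ with a set $U$ of at least $\varepsilon t$ hidden nodes. Each $x\in(t,2t]$ is observed and has a parent in $U$ with probability at least $c$. Each $z\in(2t,3t]\setminus F$ is, independently, an observed child of both $x$ and a node of $U$ with probability at least $c/t$. So some such $z$ exists with probability at least $c$.

In that event a path in $H$ joins $x$ to its child $z$. Every node on it other than $x$ has a directed path to $y$ avoiding $x$. Replace each collider by the first observed node on its directed path to $y$, which may be the collider itself. This yields a bidirected walk from $x$ to $z$, and hence a bidirected path satisfying (G3).

Summing over $x$ and $y$ gives an expected number of at least $cnm$ unidentifiable pairs. This proves (b).

### 6.3 The Second Threshold

Let $h>1/k$. For a cause–effect pair $(x,y)$, choose a child $z$ of $x$ that is an ancestor of $y$. Suppose that $x$ and $z$ are linked. The first observed node on a directed path from $z$ to $y$ is then linked, and it is a child of $x$ in the latent projection. By (G3), the effect is unidentifiable.

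By Subsection 4.1, the expected number of observed parents $x$ of $z$ for which $x$ or $z$ is not linked is, as $z\to\infty$, at most
$$k(1-h)\big[(1-h\sigma)^k+(1-h\sigma)^{k-1}\big]+o(1).$$
For $z<y$, this count is independent of the event that $z$ is an ancestor of $y$ and $y$ is observed. The terms with $z=y$ or with $z$ bounded contribute $O(n)$. The expected total number of cause–effect pairs is
$$(1-h)^2\sum_{z<y}P(z\text{ is an ancestor of }y)=\Theta(nm).$$
Summing over $z,y$ and dividing by this total gives (c).

The same proportions show that the fraction of observed edges with both ends linked tends to $\sigma\sigma'$. These edges are unidentifiable by (G3). Conversely, for every $h$, Lemma 4 shows that the fraction without a back-door set is at most $\sigma\sigma'+o(1)$. Here the edges with tail below $\delta n$ can be neglected, since their fraction is $O(\delta\ln(1/\delta))$. This proves (d).

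## 7 PROXY VARIABLES

In this section, we prove Theorem 3. Confounding spreads through early hidden nodes because they have many children. For the same reason, these nodes have children that measure them.

### 7.1 The Formula

A *proxy system* for $(x,y)$ consists of a hidden set $U$, an observed set $S$, and two observed children $z_u,z'_u$ of each $u\in U$, called proxies. The proxies are distinct and lie outside $S\cup\{x,y\}$. We require that:

(i) $U\cup S$ satisfies the back-door criterion for $(x,y)$;

(ii) the other parents of each proxy lie in $S$, and no proxy is an ancestor of another proxy or of a node in $U\cup S\cup\{x,y\}$.

Write $Z=(z_u)$ and $Z'=(z'_u)$. For regular tables, the formula of Miao et al. (2018) reads
$$P(y\mid do(x))=\sum_sP(s)\;P(y,Z\mid x,s)\;P(Z',Z\mid x,s)^{-1}\;P(Z'\mid s).\tag{3}$$
The last three factors are a row vector, a square matrix and a column vector.

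To verify it, let $A=P(Z\mid U,s)$ and $A'=P(Z'\mid U,s)$. By (ii), these are Kronecker products of invertible matrices. Also, given $U$ and $S$, the proxies are independent of each other and of $(x,y)$. Let $D=\mathrm{diag}\,P(U\mid x,s)$, which is invertible by positivity. Let $p$ be the row vector $P(y\mid x,U,s)$. The three factors are
$$pDA^{\mathsf T},\qquad(A'DA^{\mathsf T})^{-1},\qquad A'P(U\mid s).$$
Their product is $p\,P(U\mid s)$, so (3) follows from (i) and (G4).

If $y$ is not a descendant of $x$, the effect is simply $P(y)$. It remains to find proxy systems for descendants.

### 7.2 Finding the Proxies

Fix $\delta>0$ and a large $K$. Work in the graph on $[t]$, with an observed $x\in[\delta t,t]$, and let $t\to\infty$. Expose the parents of $x$, and treat each parent $u$ as follows.

- If $u$ is observed, put it in $S$.
- If $u$ is hidden and $u\le t/K$, look for two new observed children of $u$ in $(t/K,t]$ whose other parents are all observed. If they exist, put $u$ in $U$, take them as its proxies, and put their other parents in $S$.
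- In all remaining cases, call $u$ *inner*, and treat its parents in the same way.

Given any bounded history, the number of suitable children in the second rule converges to a Poisson variable with mean $k(1-h)^k\ln K$. Choose $K$ so that this variable is below two with probability less than $1/(2k)$.

The expected number of ancestors of $x$ above $t/K$ is bounded, by (2). Below $t/K$, the inner nodes are dominated in the limit by a branching process with mean $1/2$. So the number of selected nodes is bounded in probability. Each parent is uniform below its child, so all selected nodes exceed $\delta't$ with probability tending to $1$ as $\delta'\to0$.

Let $\mathcal D$ be the subgraph induced by the selected nodes and all their descendants in $[t]$. We claim that whp $\mathcal D$ is a tree. Within $(\delta't,t]$, any $r$ given edges are present with probability at most $(C/t)^r$. Hence, for fixed $R$, a cycle within distance $R$ of $x$ has probability $O(1/t)$. The expected number of directed paths of length $R$ starting within distance $R_0$ of $x$ is at most $C^{R_0+R}/R!$. So $\mathcal D$ is connected, its radius is bounded in probability, and the claim follows.

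On this event, let $y\le t$ be an observed proper descendant of $x$. A directed path starting in $\mathcal D$ stays in $\mathcal D$, so it is the unique tree path between its ends.

The tree path from a proxy to $y$, or to any other selected node, starts with an edge into the proxy. This gives (ii). The tree path from $x$ to a node of $U\cup S$ starts with an edge into $x$, so this set contains no descendant of $x$.

Finally, suppose that a back-door path is open given $U\cup S$. Going up from $x$, it cannot pass through $U\cup S$. It must therefore turn down at an inner node, along an edge not used by the construction. It then reaches $y$, or a collider with a descendant in $U\cup S$. This gives a directed path from the inner node to $U\cup S\cup\{y\}$ that differs from the tree path, which is impossible. Hence (i) holds.

### 7.3 Counting the Effects

Taking $t=n$ and letting $\delta\to0$ proves Theorem 3(a). The statement about observed edges follows by the Cauchy–Schwarz inequality, since the expected sum of the squared outdegrees is at most $C\sum_i(1+\ln(n/i))^2=O(n)$.

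For cause–effect pairs, (2) shows that all but a fraction $O(\delta)$ have $x\in[\delta m,m/\delta]$. Fix such an $x$ and any $y>x$. Apply the construction with $t=\lceil K^2m/\delta\rceil$. Then $x/t$ is bounded below and $x\le t/K$.

The limiting probability that some parent of $x$ is inner tends to $0$ as $K\to\infty$. With no inner nodes, $U\cup S$ contains all parents of $x$ and whp no descendant of $x$. So (i) holds for every descendant $y$ in the full graph.

Condition (ii) can then fail only if a proxy is an ancestor of $y$. By (1) and (2), the probability of this is at most
$$\sum_{z>t/K}\frac{k^2}{z-1}\,C\Big(\frac mz\Big)^k+o(1)=O(K^{-k})+o(1).$$
There are at most $nm/\delta$ choices of $(x,y)$. Letting $n\to\infty$, then $K\to\infty$, and then $\delta\to0$ completes the proof.

## 8 CONCLUSION

Hidden variables affect a large random BN in two stages. Above $h_c$, confounding percolates among the early nodes. The MAG becomes superlinear, and a positive fraction of cause–effect pairs becomes unidentifiable. Above $1/k$, confounding reaches typical nodes, and effects between neighbors become unidentifiable too. For observed edges, the do-calculus asymptotically adds nothing to back-door adjustment, whereas proxies identify almost all effects when the tables are regular.

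Our results concern exact identification from a known diagram with independent hiding. They do not bound the size of an effect or the number of samples needed to estimate it. Whether proxy systems can be found from the observed distribution alone remains open.

## Appendix

### Growth

We prove Lemma 1. Write $Z=Z_s$ and $\phi=Z/s$. Let $p$ be the conditional probability that node $s+1$ joins the set. Then
$$\rho\Big(1-\frac Cs\Big)\big(1-(1-\phi)^k\big)\le p\le k\rho\phi.\tag{4}$$
Since $1/s\le\phi$, this implies $p\ge k\rho\phi(1-C\phi)$.

For (a), the quantity $Z(Z+1)$ increases by $2(Z+1)$ with probability at most $k\rho Z/s$. Its expectation thus grows by a factor of at most $1+2k\rho/s$ per step.

For (b), when $Z\ge2$ the conditional expectation of $1/(Z_{s+1}-1)$ is
$$\frac1{Z-1}\Big(1-\frac pZ\Big)\le\frac{1-k\rho/s}{Z-1}+\frac C{s^2}.$$
Iterating from $t\ge k\rho$ gives
$$E\Big[\frac1{Z_s-1}\Big]\le\frac Cz\Big(\frac ts\Big)^{k\rho}+C\sum_{t\le j<s}\frac1{j^2}\Big(\frac js\Big)^{k\rho}.\tag{5}$$
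If $k\rho<1$, the sum is $O(t^{-1}(t/s)^{k\rho})$, and $z\le t$ gives (b). If $k\rho>1$, the sum is $O(1/s)$.

For (c), put $\delta=t/s^{1-1/k}$. We may assume that $\delta$ is small. Let $t_1=\lceil t/\sqrt\delta\rceil$ and $t_2=\lceil t_1^{k/(k-1)}\rceil$, so that $t_2\le C\sqrt\delta\,s$. By (4), $P(Z_{t_1}=1)\le C\sqrt\delta$.

Condition on $Z_{t_1}\ge2$, and let $Y_j=(j-Z_j)/(Z_j-1)$. Inequality (5) gives $E[Y_{t_2}]\le C$. At time $j$, (4) gives $p/\phi\ge(1-C/j)(2-\phi)$. The conditional expectation of $Y_{j+1}$ is therefore
$$Y_j+\frac{1-p/\phi}{Z_j-1}\le\Big(1-\frac1j\Big)Y_j+\frac{C(Y_j+1)}{j^2}.$$
It follows that $E[Y_s]\le C(t_2+\ln s)/s\le C\sqrt\delta$, where we use $\delta\ge1/s$. Since $1-Z_s/s\le Y_s$, (c) follows.

Part (d) is an urn limit of the kind studied by Hill et al. (1980). By (4), $Z_s$ eventually reaches two almost surely. Then (5) shows that $s/Z_s$ is bounded in probability. The increment of $\phi$ is
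$$\frac{f(\phi)+\xi_s+O(1/s)}{s+1},\qquad f(\phi)=h\big(1-(1-\phi)^k\big)-\phi,$$
where the $\xi_s$ are bounded martingale differences. Fix $K$. By Doob's and Gronwall's inequalities, between times $s/K$ and $s$ the process whp stays within $o(1)$ of a solution of $d\phi/d\ln s=f(\phi)$. The function $f$ is positive on $(0,h\sigma)$ and negative on $(h\sigma,1]$. So solutions converge to $h\sigma$, uniformly over starting values bounded away from $0$. Letting $K\to\infty$ proves (d). ∎

### Large Trees

We prove Lemma 3 by embedding a supercritical branching process in $H$. The constants $\beta,R,\ell,\varepsilon$ are chosen in this order. Put $J=2(2\ell+2)R$, and form the bins
$$I_j=\big(te^{-(j+1)\beta},\,te^{-j\beta}\big],\qquad0\le j\le J.$$
A node is *fresh* if it is outside $F$, has $k$ parents, and has not been met. Suppose for now that a proportion at least $1-\beta$ of every bin is fresh.

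There is $\beta'=\beta-O(\beta^2)$ such that the following hold for a node in $I_j$, for large $t$ and $1\le r\le R$, whenever the bins exist.

- Each unknown parent is a fresh hidden node of $I_{j+r}$ with conditional probability at least $h\beta'e^{-r\beta}$.
- The node has a fresh child in $I_{j-r}$ with conditional probability at least $k\beta'$, independently for different $r$.

Keep such parents. For a hidden node, also keep at most one such child per bin. Discard at random to make the probabilities exact. Whenever a node is kept, expose its parents immediately, before any further children are exposed. This upward recursion is bounded, because there are finitely many bins. It ensures that a node reached by $\uparrow$ has $k$ unknown parents, and that one reached by $\downarrow$ has $k-1$.

The kept nodes form a tree in $H$, distributed as a multitype branching process with bounded offspring. A step of $r$ bins has mean equal to its entry of $T$ multiplied by $\beta'e^{-r\beta}$ for $\uparrow$, or by $\beta'$ for $\downarrow$.

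Multiply these means by $e^{r\beta/2}$ for $\uparrow$ and by $e^{-r\beta/2}$ for $\downarrow$. The product along a walk that returns to its initial bin is unchanged, and both directions now carry the factor $\beta'e^{-r\beta/2}$. The sum
$$b=\sum_{r=1}^R\beta'e^{-r\beta/2}$$
is arbitrarily close to $2$ when $\beta$ is small and $R$ is large. Since $2\mu>1$, we can arrange that $b\mu>1$.

Walks of $\ell$ steps have total weight at least $c(b\mu)^\ell$. They have at most $2\ell R+1$ possible displacements, so some displacement $d$ carries weight at least $c(b\mu)^\ell/\ell$. Reversing a walk exchanges the transitions $\uparrow\uparrow$ and $\downarrow\downarrow$, which have equal entries in $T$, and preserves the other two. Thus displacement $-d$ carries the same weight up to a constant factor.

Concatenate a walk of each kind, and append a step $\downarrow$ and a step $\uparrow$ of one bin each. The resulting walks return to their initial bin and end at a hidden node reached by $\uparrow$. Their total weight is at least $c(b\mu)^{2\ell}/\ell^2$, which exceeds $1$ for large $\ell$. Started in the middle bin, they never leave the bins.

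Consequently, the hidden nodes of the middle bin that are reached by $\uparrow$ after successive blocks of $2\ell+2$ steps form a supercritical single-type branching process with bounded offspring. Explore it breadth first from a fresh hidden node, and restart whenever it dies out. The total size of the failed attempts is bounded in probability. The first surviving attempt grows exponentially, so whp it reaches $\varepsilon t$ individuals within $O(\ln t)$ generations.

It remains to justify freshness. Processing one individual takes a bounded number of exposures. Each exposure meets at most $k$ parents, or a number of children dominated by Binomial$(t,C/t)$. So whp processing $2\varepsilon t$ individuals meets at most $C'\varepsilon t$ nodes, where $C'$ does not depend on $\varepsilon$. In addition, $|F|\le\varepsilon t$, and whp $o(t)$ nodes have fewer than $k$ parents. For small $\varepsilon$, all these nodes together number less than $\beta$ times the size of the smallest bin. ∎
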